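# Optimal Online Cost of Small-Noise Posterior Sampling with Nondegenerate Derivative-Informed Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many solves of an expensive parameter-to-observable (PtO) map are needed per posterior sample when a surrogate is available. The prior $\mu$ is Gaussian, there are $d$ observations with Gaussian noise of level $\sigma=\varepsilon^a$, and the surrogate has error $\varepsilon\to0$ in the Gaussian Sobolev space $H^s_\mu$, $0\le s\le1$. Conventional training controls $s=0$, and derivative-informed training controls $s=1$. We assume a Lipschitz, nondegenerate reduced basis surrogate and treat computation with it as free. We require vanishing total variation error per sample, on average over the data, for every PtO map within distance $\varepsilon$.

Away from threshold values of $a$, the optimal number of solves per sample is the least $k$ with $1+s+\dots+s^k>a$. If there is no such $k$, it is $\varepsilon^{-d(a-1/(1-s))+o(1)}$. Thus, for noninteger $a>1$, derivative-informed accuracy reduces the cost from about $(\varepsilon/\sigma)^d$ to $\lfloor a\rfloor$. The lower bounds allow solves to return all derivatives and to be shared among polynomially many samples. The upper bounds use a multiscale proposal without adjoint solves, and one more solve makes it an exact Metropolis–Hastings method. In contrast, delayed acceptance with a fixed surrogate needs at least order $(\varepsilon/\sigma)^4$ solves to decorrelate on a linear example, whatever its first-stage proposal.

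**Keywords:** Bayesian inverse problem, derivative-informed neural operator, MCMC, query complexity, Gaussian Sobolev space

## 1 Introduction

### 1.1 Accuracy–cost trade-off in surrogate-driven MCMC

Cao, O'Leary-Roseberry, and Ghattas (2024) accelerate Markov chain Monte Carlo (MCMC) with a derivative-informed neural operator (DINO). Their surrogate is trained in $H^1_\mu$, so it approximates both the PtO map and its Jacobian in mean square. It drives a geometric proposal, and a delayed acceptance (DA) step with the true map removes the bias. No adjoint problem is solved during sampling.

In that method, Jacobian accuracy improves the proposal, while the second stage of DA depends on the error in the values relative to the noise. More precise data therefore call for a more precise surrogate. We ask whether this is necessary. Given only that the surrogate has $H^1_\mu$ error $\varepsilon$, what is the least number of online solves per sample that any method can achieve? How does the answer change if the error is controlled only in $L^2_\mu$?

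### 1.2 Posterior sampling by multiscale bias correction

An error of size $\varepsilon$ in $H^s_\mu$ varies by at most about $\varepsilon\rho^s$, in mean square, over a Gaussian neighborhood of radius $\rho$. One solve in that neighborhood therefore corrects the surrogate to accuracy $\varepsilon\rho^s$. This suffices to draw, with nearly the right probability, a smaller neighborhood whose radius is somewhat above $\varepsilon\rho^s$. We repeat until the remaining error is below the noise.

We prove that this recursion is optimal for $\sigma=\varepsilon^a$ and every Lipschitz reduced basis surrogate that is nondegenerate in the sense of Definition 1. Cost is the worst-case number of solves, and error is averaged over the data. Table 1 shows the answer for $a=5/2$.

| Training norm | $L^2_\mu$ | $H^{1/2}_\mu$ | $H^{3/4}_\mu$ | $H^1_\mu$ |
|---|---|---|---|---|
| Solves per sample | $\varepsilon^{-3d/2+o(1)}$ | $\varepsilon^{-d/2+o(1)}$ | $3$ | $2$ |

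*Table 1: The optimal cost in Theorem 5 for $\sigma=\varepsilon^{5/2}$ and $\varepsilon\to0$.*

### 1.3 Literature review

#### 1.3.1 Derivative-informed surrogates

*Approximation.* DINOs were introduced by O'Leary-Roseberry et al. (2024). Luo et al. (2025) analyze their $H^1_\mu$ error. We take such an error bound as given.

*Posterior error.* Cao et al. (2024, Appendix C) bound the error in the data misfit using the noise-weighted $L^2_\mu$ error, which is of size $\varepsilon/\sigma$ here. Our main interest is the regime $\varepsilon/\sigma\to\infty$.

#### 1.3.2 Sampling with approximate models

*Local correction.* DA with a state-dependent approximation is due to Christen and Fox (2005). Cui et al. (2019) correct a reduced model by its error at the current state. We use the same additive correction, which is a form of defect correction (Stetter, 1978). Kutri and Scheichl (2026) propose from a surrogate density localized by a Gaussian factor. They bound the mixing time for strongly log-concave targets under a uniform bound on the gradient error.

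*Corrected independence samplers.* The closest work is that of Chen and Biros (2026a,b), who correct samples from an approximate model using the exact one. For linear maps, their mixing bounds avoid explicit inverse powers of the noise level. The correction applies an inverse or regularized pseudoinverse of the exact operator. Their nonlinear method takes a Gauss–Newton step with the exact Jacobian, and its implementation omits a determinant from the acceptance ratio. Our method needs only values of the true map, and its analysis covers nonlinear maps with mean-square error bounds.

*Lower bounds.* Gu et al. (2026) prove impossibility results for sampling from inexact scores alone. We know of no earlier sharp bound on the number of exact solves needed to correct a surrogate with a given Sobolev error.

*Borrowed techniques.* The shrinking Gaussian neighborhoods come from stochastic localization (Eldan, 2013), and the path weights from sequential Monte Carlo (Del Moral et al., 2006). The polynomial upper bound uses importance sampling estimates of the kind studied by Agapiou et al. (2017) and Chatterjee and Diaconis (2018). The lower bounds follow the local oracle tradition of Nemirovski and Yudin (1983). One of them uses the Gaussian conditioning argument for matrix–vector queries, as in Simchowitz et al. (2018).

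### 1.4 Contributions

*An exact adjoint-free sampler.* If either the surrogate or the true map is nondegenerate, we give a nonasymptotic, data-averaged error bound for a multiscale proposal. Dimension enters only through the nondegeneracy constant (Theorem 3 and Corollary 4).

*The optimal cost.* For Lipschitz, nondegenerate reduced basis surrogates, we prove matching lower bounds (Theorem 5). Among $0\le s\le1$, only $s=1$ keeps the cost bounded for every $a$. Online derivatives of any order do not improve these bounds.

*Limits of other improvements.* For a linear surrogate with $d>a$, norms stronger than $H^1_\mu$ do not help samplers that use only values (Proposition 6). Nondegeneracy cannot be dropped (Proposition 7). On a linear example, no first-stage proposal brings DA with a fixed surrogate near the optimum (Proposition 8).

### 1.5 Layout of the paper

Section 2 defines the problem and the cost model. Section 3 presents the sampler, and Section 4 states the optimality results. Proofs are in Appendices A–C.

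## 2 Preliminaries: Bayesian inverse problems and online cost

### 2.1 Notations

- $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms.
- $\mathrm{TV}$ is total variation distance, with values in $[0,1]$.
- For $s\in[0,1]$, we set $a_{-1}=0$ and $a_k=1+s+\dots+s^k$, so that $a_k=1+sa_{k-1}$. For $s<1$, we set $a_\infty=1/(1-s)$.
- $C$ and $c$ denote positive constants independent of $\varepsilon$.

### 2.2 Nonlinear Bayesian inverse problem

Let $\mu=\mathcal N(0,\mathcal C)$ be a nondegenerate Gaussian measure on an infinite-dimensional separable Hilbert space $\mathscr M$. For a Borel map $G:\mathscr M\to\mathbb R^d$, let

$$Y=G(M)+N,\qquad M\sim\mu,\quad N\sim\mathcal N(0,\Gamma),\qquad\text{(Data model)}$$

with $M$ and $N$ independent. We assume $\Gamma\succeq\sigma^2I$ and $0<\sigma<1$. We write $\varphi$ for the noise density, $\pi_G$ for the density of $Y$, and

$$\mu^y(\mathrm dm)=\frac{\varphi(y-G(m))}{\pi_G(y)}\,\mu(\mathrm dm).\qquad\text{(Posterior)}$$

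The surrogate is a Borel map $\widetilde G$, and its error is $e=G-\widetilde G$. A *reduced basis surrogate* has the form $\widetilde G(m)=f(u(m))$. Here $u=(u_1,\dots,u_r)$ consists of continuous linear functionals that are independent standard normals under $\mu$. We call the surrogate Lipschitz if $f$ is. By Gram–Schmidt, these functionals extend to an infinite sequence $u_1,u_2,\dots$ with the same properties.

### 2.3 Sobolev spaces with Gaussian measure

Let $e=\sum_{\nu\ge0}e_\nu$ be the Wiener chaos expansion, and define

$$\|e\|_s^2=\sum_{\nu\ge0}(1+\nu)^s\,\mathbb E|e_\nu(M)|^2.\qquad(H^s_\mu\text{ norm})$$

Let $D$ be the derivative along the Cameron–Martin space $\mathscr H$. Then $\|e\|_1^2=\mathbb E|e|^2+\mathbb E\|De\|_{\mathrm{HS}}^2$. This is the DINO training norm without the noise weighting.

We use two estimates for $s\in[0,1]$. First, let $X,X'\sim\mu$ be jointly Gaussian with cross-covariance $(1-\rho^2)\mathcal C$, where $0\le\rho\le1$. Mehler's formula (Nualart, 2006, Section 1.4) and $1-(1-\rho^2)^\nu\le\min\{1,\nu\rho^2\}$ give

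$$\mathbb E|e(X)-e(X')|^2=2\sum_{\nu\ge1}\big(1-(1-\rho^2)^\nu\big)\mathbb E|e_\nu|^2\le2\rho^{2s}\|e\|_s^2.\tag{1}$$

Second, let $e$ be a function of finitely many $u_i$ that is bounded by $A$ and has Lipschitz constant $A/\ell$, with $\ell\le1$. Hölder's inequality gives

$$\|e\|_s\le\|e\|_0^{1-s}\|e\|_1^s\le CA\ell^{-s}.\tag{2}$$

### 2.4 Nondegeneracy

For a map $F:\mathscr M\to\mathbb R^d$ and $0\le\rho\le1$, define

$$p^F_\rho(y\mid z)=\mathbb E_{W\sim\mu}\,\varphi\big(y-F(z+\rho W)\big).\qquad\text{(Localized data density)}$$

Our condition says that localizing the parameter to radius $\rho$ leaves the data spread over a distance of order at least $\rho$.

**Definition 1.** Let $K\ge1$. The map $F$ is *$K$-nondegenerate* if, for each $\rho\in(0,1]$, there is a function $\kappa_\rho:\mathscr M\to[0,\infty]$ such that

$$\big\|p^F_\rho(\cdot-h\mid z)-p^F_\rho(\cdot\mid z)\big\|_{L^1}\le\kappa_\rho(z)\frac{|h|}{\rho}\quad\text{for all }z,h,$$

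and $\mathbb E\,\kappa_\rho(Z)^2\le K^2$ for $Z\sim\mathcal N(0,(1-\rho^2)\mathcal C)$.

A regular right inverse of the Jacobian is sufficient.

**Lemma 2.** *Let $F\in H^1_\mu(\mathscr M;\mathbb R^d)$. Suppose that $DF\,V=I$ almost everywhere for some $V\in H^1_\mu(\mathscr M;\mathrm{HS}(\mathbb R^d,\mathscr H))$. Then $F$ is $K$-nondegenerate for every noise covariance, with*

$$K^2=\max\Big\{1,\ \mathbb E\sup_{|h|=1}\big(\|Vh\|_{\mathscr H}^2+\|D(Vh)\|_{\mathrm{HS}}^2\big)\Big\}.$$

For example, the lemma applies to a reduced basis surrogate if $f\in C^2$ has bounded first and second derivatives and $Df\,Df^T\succeq cI$. No convexity or unimodality of the posterior is required.

**Remark.** A linear surrogate needs no rank condition. Let $J=D\widetilde G$ and change data coordinates so that $JJ^*+\Gamma=I$. The localized density is Gaussian with covariance $\rho^2JJ^*+\Gamma\succeq\rho^2I$, so $K=1$. In these coordinates we may take $\sigma^{-2}=1+\lambda_{\max}(J^*\Gamma^{-1}J)$, and $\varepsilon$ measures error relative to the surrogate's predictive spread.

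### 2.5 Cost model

A *sampler* knows the prior, the noise law, $\widetilde G$, $s$ and $\varepsilon$. Given $y$, it makes at most $T$ adaptively chosen *solves* $x\mapsto G(x)$ and returns $\widehat M_1,\dots,\widehat M_n$. It may use randomness and unlimited other computation. Its cost per sample is $T/n$, and its risk is

$$\mathcal R(G)=\mathbb E_{Y\sim\pi_G}\ \inf\ \frac1n\sum_{i=1}^n\mathbb P(\widehat M_i\ne M_i\mid Y).\qquad\text{(Risk)}$$

The infimum is over couplings with independent draws $M_1,\dots,M_n$ from $\mu^Y$. For $n=1$, the risk is the expected total variation error.

We call $G$ *admissible* if $\|G-\widetilde G\|_s\le\varepsilon$. A family of samplers indexed by $\varepsilon$ is *consistent* if its risk tends to zero uniformly over admissible maps. Throughout, $n=n(\varepsilon)\le\varepsilon^{-B}$ for an arbitrary fixed $B$.

A *full solve* returns the germ of $G$ at $x$, and hence every derivative that exists there.

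## 3 MCMC via multiscale bias correction

### 3.1 Sampling from the proposal

Fix $k\ge0$ and $s\in[0,1]$, and set

$$\lambda=\sigma^{1/a_k},\qquad\rho_j=\lambda^{a_{j-1}}\quad(0\le j\le k),\qquad\rho_{k+1}=0.$$

Write $p_j=p^{\widetilde G}_{\rho_j}$.

**Algorithm 1 (Multiscale proposal).** Start from the center $Z_0=0$ and the bias estimate $b_0=0$. For $j=0,\dots,k$:

1. Draw $m$ from the posterior with prior $\mathcal N(Z_j,\rho_j^2\mathcal C)$, map $\widetilde G$ and data $y-b_j$.
2. With $\vartheta=\rho_{j+1}^2/\rho_j^2$, draw
$$Z_{j+1}\sim\mathcal N\big(\vartheta Z_j+(1-\vartheta)m,\ \vartheta(1-\vartheta)\rho_j^2\mathcal C\big).$$
3. Draw $X_{j+1}\sim\mathcal N(Z_{j+1},\rho_{j+1}^2\mathcal C)$. If $j<k$, solve at $X_{j+1}$ and set $b_{j+1}=e(X_{j+1})$.

Return $Z_{k+1}$, which equals $X_{k+1}$.

The algorithm uses $k$ solves. Let $Q^y$ be the law of its path $\omega=(Z_j,X_j)_{j=1}^{k+1}$. Let $P$ be the law of the Gaussian path

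$$Z_{j+1}=Z_j+(\rho_j^2-\rho_{j+1}^2)^{1/2}W_j,\qquad X_j=Z_j+\rho_jW_j',$$

where all $W_j,W_j'\sim\mu$ are independent. Under $P$, every $X_j$ has law $\mu$. The endpoint $Z_{k+1}$ therefore has law $\mu^y$ under

$$\Pi^y(\mathrm d\omega)=\frac{\varphi(y-G(Z_{k+1}))}{\pi_G(y)}P(\mathrm d\omega).\qquad\text{(Path posterior)}$$

### 3.2 Approximation error

**Theorem 3.** *Let $\|G-\widetilde G\|_s\le\varepsilon$ with $s\in[0,1]$, and let $\widetilde G$ be $K$-nondegenerate. Then both $\mathbb E_{Y\sim\pi_G}\mathrm{TV}(Q^Y,\Pi^Y)$ and $\|\pi_G-\pi_{\widetilde G}\|_{L^1}$ are at most*

$$\Delta=\sqrt2\,K(k+1)\,\varepsilon\,\sigma^{-1/a_k}.$$

*If $G$ is $K$-nondegenerate instead, the bounds hold with $(2k+1)\Delta$ and no further assumption on $\widetilde G$.*

For $s=1$, the choice $k+1=\lceil\ln(1/\sigma)\rceil$ gives

$$\Delta\le4K\varepsilon\lceil\ln(1/\sigma)\rceil.\tag{3}$$

With logarithmically many solves, the required training accuracy thus depends only logarithmically on the noise.

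### 3.3 Evaluating acceptance probabilities

One more solve gives $b_{k+1}=e(Z_{k+1})$ and the weight

$$w(\omega)=\prod_{j=1}^{k+1}\frac{p_j(y-b_j\mid Z_j)}{p_j(y-b_{j-1}\mid Z_j)}.\qquad\text{(Path weight)}$$

**Corollary 4.** *Propose $\omega'\sim Q^y$ and accept it with probability $\min\{1,w(\omega')/w(\omega)\}$. For all Borel maps $G,\widetilde G$ and all $y$, this chain uses $k+1$ solves per step, is reversible for $\Pi^y$, and converges to $\Pi^y$.*

*Under the first hypothesis of Theorem 3, its stationary acceptance rate, averaged over the data, is at least $1-2\Delta$. The endpoints of any number of consecutive stationary states have risk at most $3\Delta$.*

**Remark.** For a reduced basis surrogate, step 1 is an $r$-dimensional sampling problem together with a Gaussian draw in the complement. Each $p_j$ is an $r$-dimensional integral. Both are explicit for linear surrogates. For nonlinear surrogates they may be expensive, and our cost model does not count that work.

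## 4 Optimal online cost

In this section $\Gamma=\sigma^2I$ and $\sigma=\varepsilon^a$. The exponent $a>0$ and the surrogate are fixed, and $\varepsilon\to0$.

### 4.1 Matching upper and lower bounds

**Theorem 5.** *Let $\widetilde G$ be a Lipschitz reduced basis surrogate that is $K$-nondegenerate at every noise level. Let $s\in[0,1]$.*

1. *If $a_{k-1}<a<a_k$, there is a consistent family with $k$ solves per sample. Every consistent family needs at least $k-o(1)$ solves per sample.*
2. *If $s<1$ and $a>a_\infty$, then for each $\gamma>0$ there is a consistent family with at most $\varepsilon^{-d(a-a_\infty)-\gamma}$ solves per sample. Every consistent family needs at least $c\,\varepsilon^{-d(a-a_\infty)}$ solves per sample for small $\varepsilon$.*

*The upper bounds use only values of $G$. The lower bounds hold even with full solves.*

For $s=1$ and noninteger $a$, the optimal cost is

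$$\lfloor a\rfloor=\left\lfloor\frac{\ln(1/\sigma)}{\ln(1/\varepsilon)}\right\rfloor.$$

The exact chain of Corollary 4 is within one solve of it. Since solves may be shared among the outputs, the lower bounds also cover methods that retrain the surrogate during sampling.

### 4.2 Stronger training norms and degenerate surrogates

Training on Hessians or higher derivatives cannot, in general, improve an adjoint-free sampler further.

**Proposition 6.** *Let $\widetilde G=(u_1,\dots,u_d)$, let $a<d$ be a noninteger, and let $s\ge1$. Among samplers that use only values of $G$, a cost of $\lfloor a\rfloor$ solves per sample is sufficient for consistency, and $\lfloor a\rfloor-o(1)$ is necessary.*

Derivative accuracy alone does not give a bounded cost.

**Proposition 7.** *Let $\widetilde G=0$, $s=1$ and $a>1$. Every consistent family needs at least $\varepsilon^{-d(a-1)+o(1)}$ full solves per sample.*

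### 4.3 Comparison with delayed acceptance

DA with a fixed surrogate draws a candidate from a kernel that is reversible for the surrogate posterior $\widetilde\mu^y$. If the candidate is a new point, DA solves there and accepts according to the ratio of the values of $\mathrm d\mu^y/\mathrm d\widetilde\mu^y$. The method of Cao et al. (2024) has this form.

**Proposition 8.** *Let $d=1$, $\widetilde G=u_1$ and $G=u_1+\varepsilon u_2/\sqrt2$, so that $\|G-\widetilde G\|_1=\varepsilon$. Fix $a>1$ and $y$. For each $\varepsilon$, let $M_0,\dots,M_L$ be a stationary DA chain of deterministic length, with any first-stage kernel reversible for $\widetilde\mu^y$. If the expected number of solves is $o((\varepsilon/\sigma)^4)$, then*

$$\mathrm{TV}\big(\mathrm{Law}(M_0,M_L),\ \mu^y\otimes\mu^y\big)\to1.$$

On the same example, Corollary 4 gives asymptotically independent samples, on average over the data, at $\lfloor a\rfloor+1$ solves each. Proposition 8 does not cover state-dependent surrogates. Samplers built on them remain subject to Theorem 5.

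## 5 Conclusion

For Lipschitz, nondegenerate reduced basis surrogates, $H^1_\mu$ is the weakest norm in the Gaussian Sobolev scale that gives a bounded online cost at every noise level $\sigma=\varepsilon^a$. Multiscale bias correction attains the optimal cost without adjoint solves, whereas DA with a fixed surrogate can need polynomially many solves.

The guarantees are averaged over the data and count only solves of the true map. The lower bounds concern the worst admissible map, so a particular PDE may be easier. We have not tested the sampler numerically. The optimal cost for fixed $\varepsilon$ and $\sigma\to0$, where (3) becomes uninformative, is not determined here.

## Appendix A. Proofs of the upper bounds

### A.1 Proof of Lemma 2

We use Gaussian integration by parts (Nualart, 2006, Proposition 1.3.1). Each $v\in H^1_\mu(\mathscr M;\mathscr H)$ has a divergence $\delta v$ such that, for all $\chi\in H^1_\mu$,

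$$\mathbb E\langle D\chi,v\rangle=\mathbb E[\chi\,\delta v],\qquad\mathbb E(\delta v)^2\le\mathbb E\|v\|_{\mathscr H}^2+\mathbb E\|Dv\|_{\mathrm{HS}}^2.$$

Let $\kappa(m)^2$ be the supremum in the lemma, and set $\kappa_\rho(z)^2=\mathbb E\,\kappa(z+\rho W)^2$. Since $Z+\rho W\sim\mu$, we have $\mathbb E\,\kappa_\rho(Z)^2\le K^2$.

By cylindrical approximation and Fubini's theorem, $F(z+\rho\,\cdot)$ and $V(z+\rho\,\cdot)$ lie in $H^1_\mu$, obey the chain rule, and satisfy the right inverse identity for almost every $z$. Set $\kappa_\rho=\infty$ at all other $z$.

Take $v(W)=V(z+\rho W)h/\rho$ and $\psi\in C_c^\infty(\mathbb R^d)$ with $|\psi|\le1$. Put $U=F(z+\rho W)+N$. Integration by parts in $W$ gives

$$|\mathbb E\,\partial_h\psi(U)|=|\mathbb E[\psi(U)\,\delta v]|\le\kappa_\rho(z)|h|/\rho.$$

Apply this to $\psi(\cdot+\tau h)$, integrate over $\tau\in[0,1]$, and take the supremum over $\psi$. ∎

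### A.2 Proof of Theorem 3

Expectations over paths are taken under $P$. Let $\mathcal F_j$ be generated by $(Z_i,X_i)_{i\le j}$, and put $b_j=e(X_j)$ for $1\le j\le k+1$.

*Part I: The proposal density.* Define

$$L_j=\frac{p_{j+1}(y-b_j\mid Z_{j+1})}{p_j(y-b_j\mid Z_j)},\qquad0\le j\le k.$$

Gaussian convolution gives $\mathbb E[L_j\mid\mathcal F_j]=1$.

Step 2 of Algorithm 1 draws from the $P$-conditional law of $Z_{j+1}$ given $Z_j$ and the endpoint $m$. Step 1 tilts the law of that endpoint by $\varphi(y-b_j-\widetilde G(m))/p_j(y-b_j\mid Z_j)$. Integrating out $m$ tilts the law of $Z_{j+1}$ by $L_j$. Hence

$$\frac{\mathrm dQ^y}{\mathrm dP}=q_y:=\prod_{j=0}^kL_j.$$

*Part II: Interpolation between proposal and target.* For $0\le j\le k+1$, set

$$H_j(\omega,y)=p_j(y-b_j\mid Z_j)\prod_{i=j}^kL_i.$$

Then $H_0=\pi_{\widetilde G}(y)q_y$ and $H_{k+1}=\varphi(y-G(Z_{k+1}))$. Moreover,

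$$H_j-H_{j+1}=\big[p_{j+1}(y-b_j\mid Z_{j+1})-p_{j+1}(y-b_{j+1}\mid Z_{j+1})\big]\prod_{i=j+1}^kL_i.$$

The bracket is $\mathcal F_{j+1}$-measurable, and the product has conditional mean one. Writing $\|\cdot\|$ for the norm of $L^1(P\otimes\mathrm dy)$, we obtain

$$\|H_j-H_{j+1}\|=\mathbb E\big\|p_{j+1}(\cdot-b_j\mid Z_{j+1})-p_{j+1}(\cdot-b_{j+1}\mid Z_{j+1})\big\|_{L^1}.\tag{4}$$

*Part III: The error at each scale.* For $j\ge1$, the points $X_j$ and $X_{j+1}$ have cross-covariance $(1-\rho_j^2)\mathcal C$. By (1),

$$\big(\mathbb E|b_{j+1}-b_j|^2\big)^{1/2}\le\sqrt2\,\varepsilon\rho_j^s.$$

This also holds for $j=0$, since $b_0=0$ and $\rho_0=1$.

For $j<k$, nondegeneracy and Cauchy–Schwarz bound (4) by $\sqrt2K\varepsilon\rho_j^s/\rho_{j+1}$. For $j=k$, the estimate $\|\varphi(\cdot-h)-\varphi\|_{L^1}\le|h|/\sigma$ bounds it by $\sqrt2\,\varepsilon\rho_k^s/\sigma$. The radii satisfy $\rho_j^s/\rho_{j+1}=1/\lambda$ for $j<k$, and $\rho_k^s/\sigma=1/\lambda$. Therefore

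$$\|H_0-H_{k+1}\|\le\sum_{j=0}^k\|H_j-H_{j+1}\|\le\Delta.$$

Integrating out $\omega$ gives $\|\pi_{\widetilde G}-\pi_G\|_{L^1}\le\Delta$. Finally,

$$2\,\mathbb E_Y\mathrm{TV}(Q^Y,\Pi^Y)=\|\pi_Gq_y-H_{k+1}\|\le\|\pi_G-\pi_{\widetilde G}\|_{L^1}+\|H_0-H_{k+1}\|\le2\Delta.$$

*Part IV: Nondegeneracy of the true map.* Suppose that $G$ is $K$-nondegenerate. Exchange $G$ and $\widetilde G$ in Parts II and III. This replaces $b_j$ by $-b_j$ and gives densities $H_j'$ with $\|H_j'-H_{k+1}'\|\le\Delta$. Conditioning on $\mathcal F_j$ yields

$$\mathbb E\big\|p^G_{\rho_j}(\cdot+b_j\mid Z_j)-p_j(\cdot\mid Z_j)\big\|_{L^1}\le\Delta.$$

For $j<k$, replace both copies of $p_{j+1}$ in (4) by the corresponding translates of $p^G_{\rho_{j+1}}$. This costs at most $2\Delta$, and the remaining difference is bounded as in Part III. The term $j=k$ is unchanged. Thus $\|H_0-H_{k+1}\|\le(2k+1)\Delta$, and we conclude as before. ∎

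### A.3 Proof of Corollary 4

Multiplying the ratios $H_j/H_{j-1}$ gives $w=H_{k+1}/H_0$, which is proportional to $\mathrm d\Pi^y/\mathrm dQ^y$. The chain is therefore an independence sampler whose proposal is equivalent to its target. Such a chain is reversible and converges in total variation (Tierney, 1994).

Its stationary acceptance probability is

$$1-\mathrm{TV}(\Pi^y\otimes Q^y,\,Q^y\otimes\Pi^y)\ge1-2\,\mathrm{TV}(Q^y,\Pi^y).$$

Couple the independent proposals maximally to independent draws from $\Pi^y$. Each new state then differs from its draw with probability at most $3\,\mathrm{TV}(Q^y,\Pi^y)$. Average over $Y$ and apply Theorem 3. ∎

### A.4 The upper bounds in Theorem 5 and Proposition 6

Independent repetition does not increase the risk, so we may take $n=1$.

If $a<a_k$, then $\Delta=\sqrt2K(k+1)\varepsilon^{1-a/a_k}\to0$. This proves the upper bound in Theorem 5(1). It also proves the one in Proposition 6, because $\|e\|_1\le\|e\|_s$ and that surrogate is $1$-nondegenerate.

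For Theorem 5(2), choose $0<a'<a_\infty$ with $d(a_\infty-a')<\gamma/2$, and then $k$ with $a_k>a'$. Set $\tau=\varepsilon^{a'}>\sigma$. Add independent $\mathcal N(0,(\tau^2-\sigma^2)I)$ noise to $Y$ to obtain $Y'$. Subscripts will indicate the noise level.

Draw $J=\lceil\varepsilon^{-\gamma/4}(\tau/\sigma)^d\rceil$ paths from $Q_\tau^{Y'}$. Select one with probability proportional to

$$\bar w=\mathrm d\Pi_\sigma^Y/\mathrm dQ_\tau^{Y'},$$

and return its endpoint. Each path and its unnormalized weight cost $k+1$ solves. The total $(k+1)J$ is within the stated budget for small $\varepsilon$.

Relative to $\Pi_\sigma^Y$, the selected path has density

$$\mathbb E\frac{J}{\bar w(\omega)+\sum_{i=2}^J\bar w(\omega_i)}\ge\frac{J}{\bar w(\omega)+J},$$

by Jensen's inequality. The risk is therefore at most $\mathbb E[\bar w/(\bar w+J)]$, where $\omega\sim P$ and $Y,Y'$ are generated from its endpoint $M$. Now

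$$\bar w=\frac{\varphi_\sigma(Y-G(M))}{\varphi_\tau(Y'-G(M))}\cdot\frac{\pi_{G,\tau}(Y')}{\pi_{G,\sigma}(Y)}\cdot\frac{\mathrm d\Pi_\tau^{Y'}}{\mathrm dQ_\tau^{Y'}}(\omega).$$

The first factor is at most $(\tau/\sigma)^d\exp(|\Xi|^2/2)$, where $\Xi=(Y'-G(M))/\tau$ is standard normal. The second has mean one.

For the third factor, $\Pi(\mathrm d\Pi/\mathrm dQ>2)\le2\,\mathrm{TV}(\Pi,Q)$ for any $\Pi\ll Q$. Theorem 3 at noise level $\tau$ thus shows that it exceeds $2$ with probability $o(1)$. Hence $\bar w/J\to0$ in probability, uniformly over admissible $G$, and the risk tends to zero. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Common setting

Each proof fixes a number $\gamma>0$ and then an integer $q$ with $\gamma q>B+ad+1$. Put

$$\theta=\varepsilon^\gamma,\qquad t=(u_{r+1},\dots,u_{r+q}),\qquad v=(u,t).$$

The extra coordinates $t$ ensure that different samples require different solves.

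*Separation.* Let $M_1,\dots,M_n$ be exact samples. Uniformly over admissible $G$,

$$\mathbb P\big(|t(M_1)-t(M_i)|_\infty\le8\theta\text{ for some }i\ge2\big)\to0.\tag{5}$$

Indeed, $\mathbb E|Y|^2\le C$, so $\mathbb P(\pi_G(Y)<\varepsilon)\le C/R^2+\varepsilon(2R)^d$ for every $R>0$. This probability therefore tends to zero. When $\pi_G(Y)\ge\varepsilon$, we have $\mu^Y\le\varepsilon^{-1-ad}\mu$. The conditional probability in (5) is then at most $\varepsilon^{-B-1-ad}(16\theta)^q\to0$.

*Scores.* A *score* is a function $S_G(y;x_1,\dots,x_n)\in[0,n]$ that changes by at most one when a single $x_i$ changes. Let $G$ be random and admissible with probability $1-o(1)$. Write $S^{\rm ex}$ for the expected score of exact samples and $S^{\rm alg}$ for that of the sampler's outputs. Consistency implies

$$S^{\rm alg}\ge S^{\rm ex}-o(n).\tag{6}$$

*Decoupling the data.* Suppose that $\widetilde G$ is $K$-nondegenerate and that admissible draws satisfy $\|G-\widetilde G\|_1\le C\theta$. By Theorem 3 and (3), $\pi_G$ is within $o(1)$ of $\pi_{\widetilde G}$, which does not depend on $G$. Hence

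$$S^{\rm alg}\le\sup_y\mathbb E\big[\text{score when the sampler is run on the fixed data }y\big]+o(n).\tag{7}$$

*Cubes and cores.* Partition a finite-dimensional coordinate space into half-open cubes of side $\ell$. Given $\beta>0$, fix a smooth cutoff $\chi$ with values in $[0,1]$ and compact support in the open unit cube. The *core* of cube $i$ is the set where $\chi(\cdot/\ell-i)=1$. As $\ell\to0$, the fractional parts of the rescaled Gaussian coordinates become uniform. We may therefore choose $\chi$ so that the cores have prior probability at least $1-\beta$ for all small $\ell$.

### B.2 The lower bound in Theorem 5(1)

There is nothing to prove for $k=0$. Let $k\ge1$, which forces $s>0$.

*Part I: Construction.* For $0\le j<k$, define lengths and amplitudes by

$$\ell_0=\theta,\qquad\alpha_j=\theta\varepsilon\ell_j^s,\qquad\ell_{j+1}=\theta^2\alpha_j.$$

Then $\alpha_j=\varepsilon^{a_j+O(\gamma)}$ and $\ell_j=\varepsilon^{a_{j-1}+O(\gamma)}$, with implied constants depending only on $k$. Since $a_j>a_{j-1}$ and $a>a_{k-1}$, we can fix $\gamma$ so small that

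$$\alpha_j\le\theta\ell_j\quad(0\le j<k),\qquad\sigma\le\theta^2\alpha_{k-1}.$$

Let $\phi$ be smooth, equal to one on $[-\frac12,\frac12]^{r+q}$, and compactly supported in $(-1,1)^{r+q}$. With independent $\xi_{j,i}$ uniform on $[-1,1]$, set

$$g=\sum_{j=0}^{k-1}\alpha_j\sum_{i\in\mathbb Z^{r+q}}\xi_{j,i}\,\phi(v/\ell_j-i),\qquad G=\widetilde G+(g,0,\dots,0).$$

By (2), $\|g\|_s\le C\theta\varepsilon$ and $\|g\|_1\le C\theta$. Thus $G$ is admissible for small $\varepsilon$, and (7) applies. Also, $G$ is $C$-Lipschitz in $v$.

Define the residual $R(x)=|G_1(x)-y_1|$. The score is the largest number of outputs with $R<\theta\alpha_{k-1}$ whose $t$-coordinates are pairwise more than $8\theta$ apart in $|\cdot|_\infty$. Averaged over the data, the residual of an exact sample has the law of $|\mathcal N(0,\sigma^2)|$. With (5), this gives $S^{\rm ex}=(1-o(1))n$.

*Part II: Lucky points.* Fix $y$. Let a solve at $x$ reveal every $\xi_{j,i}$ with $|v(x)/\ell_j-i|_\infty<1$. These coefficients determine the germ of $G$ at $x$. Conditional on the history and the sampler's randomness, the unrevealed coefficients remain independent and uniform.

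For a query or output $x$, let $i_j(x)$ be a nearest lattice point to $v(x)/\ell_j$. Call $x$ *lucky* if, for some $j$, the coefficient $\xi_{j,i_j(x)}$ was not revealed by an earlier solve and $R(x)<\theta\alpha_j$.

That coefficient enters $G_1(x)$ with weight exactly $\alpha_j$. Each point is therefore lucky with probability at most $k\theta$.

*Part III: Counting solves.* Suppose that $x$ is not lucky and $R(x)<\theta\alpha_j$. Then an earlier query $x'$ revealed $\xi_{j,i_j(x)}$, so $|v(x)-v(x')|_\infty\le2\ell_j$. If $j\ge1$, then for small $\varepsilon$,

$$R(x')<\theta\alpha_j+C\ell_j\le(\theta^4+C\theta^2)\alpha_{j-1}\le\theta\alpha_{j-1}.$$

Start from an output counted by the score and apply this step for $j=k-1,\dots,0$. We either meet a lucky point or find $k$ distinct solves. All points met lie within $\sum_j2\ell_j\le4\theta$ of the output in the $v$-coordinates. The chains belonging to different counted outputs are therefore disjoint.

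The score is thus at most $T/k$ plus the number of lucky points. By (6) and (7),

$$(1-o(1))n\le T/k+k\theta(T+n).$$

Hence $T/n\ge k-o(1)$. ∎

### B.3 The lower bounds in Theorem 5(2) and Proposition 7

*Part I: Construction.* We replace the surrogate by a random constant on each core. Partition the $v$-space into cubes of side $\ell\le\theta$, and take $\beta=1/8$. For an amplitude $\alpha\le1$, set

$$c_i=f(\ell i_1,\dots,\ell i_r)+\alpha\xi_i,\qquad G=f(u)+\sum_i\chi(v/\ell-i)\big(c_i-f(u)\big),$$

where the $\xi_i$ are independent and uniform on $[-1,1]^d$.

For Theorem 5(2), take $\gamma=1$ and $\ell=\alpha=c_0\varepsilon^{a_\infty}$. The error is bounded by $C\ell$ and is $C$-Lipschitz. By (2), $\|e\|_s\le C\ell^{1-s}\le\varepsilon$ if $c_0\le1$ is small enough.

For Proposition 7, take $f=0$, any small $\gamma$, $\ell=\theta$ and $\alpha=\theta^2\varepsilon$. Then $\|e\|_1\le C\theta\varepsilon\le\varepsilon$ for small $\varepsilon$.

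In both cases $\alpha/\sigma\to\infty$, and it suffices to prove $T/n\ge c(\alpha/\sigma)^d$. We may assume $T\le n\sigma^{-d}$. Then $(T+n)\ell^q\to0$.

Choose $A$ with $\mathbb P(|N|_\infty>A\sigma)\le1/8$. Call cube $i$ *matching* if $|c_i-y|_\infty\le A\sigma$. The score is the number of distinct matching cubes that contain an output. Since $G=c_i$ on the core of cube $i$, (5) gives

$$S^{\rm ex}\ge(3/4-o(1))n.$$

*Part II: Removing the data-generating cube.* Let $i^*$ be the cube containing the parameter $M$ that generates $Y$. Put $Y^\circ=c_{i^*}+N$. Then $Y^\circ=Y$ with probability at least $7/8$, so using $Y^\circ$ changes the expected score by at most $n/8$.

Form $\xi'$ by replacing $\xi_{i^*}$ with an independent copy. The objects $\xi'$, $\xi_{i^*}$, $M$ and $N$ are independent. The data $Y^\circ$ are a function of $u(M)$, $\xi_{i^*}$ and $N$. Hence $\xi'$, $Y^\circ$ and $t(M)$ are independent.

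Let each solve reveal the constant $c_i$ of its cube, which determines the germ. Run the sampler on $Y^\circ$ twice with the same randomness, once with $\xi$ and once with $\xi'$.

The second run is independent of $t(M)$. It therefore places a query or output in cube $i^*$ with probability at most $(T+n)\ell^q=o(1)$. Outside this event the two runs and their scores coincide.

*Part III: Counting solves.* In the second run, each newly visited cube is matching with conditional probability at most $(A\sigma/\alpha)^d$. Thus

$$S^{\rm alg}\le n/8+o(n)+(T+n)(A\sigma/\alpha)^d.$$

By (6), $T+n\ge\frac n2(\alpha/(A\sigma))^d$ for small $\varepsilon$. This proves the lower bound in Theorem 5(2). Proposition 7 follows because $\gamma$ can be arbitrarily small. ∎

### B.4 The lower bound in Proposition 6

Let $k=\lfloor a\rfloor$. We may assume $1\le k<d$.

*Part I: Construction.* Put $\bar s=\lceil s\rceil$ and $\eta=\theta^{\bar s+1}\varepsilon$. Fix $\gamma$ so small that $\sigma=o((\theta\eta)^k)$. Partition the $t$-space into cubes of side $\theta$, with any $\beta>0$. Let the $A_i$ be independent $d\times d$ matrices of independent standard normals, and set

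$$G=u+\eta\sum_i\chi(t/\theta-i)A_iu.$$

The squared $H^{\bar s}_\mu$ norm is equivalent to $\sum_{j\le\bar s}\mathbb E\|D^je\|_{\mathrm{HS}}^2$. Averaging over the matrices gives

$$\mathbb E\|e\|_s^2\le C\eta^2\theta^{-2\bar s}=C\theta^2\varepsilon^2.$$

So $G$ is admissible with probability $1-o(1)$, and (7) applies.

The score is the number of cubes whose core contains an output $x$ with

$$|G(x)-y|<|y|(\theta\eta/2)^k.$$

For admissible maps, the law of $Y$ tends uniformly to $\mathcal N(0,I)$ by Theorem 3 and (3). Together with (5), this gives $S^{\rm ex}\ge(1-\beta-o(1))n$.

*Part II: Counting solves.* Fix $y$ and a cube $i$, and write $F=I+\eta A_i$. Orthonormalize the $u$-coordinates of the first $k-1$ queries in this cube to obtain $w_1,w_2,\dots$. If a query lies in the earlier span, choose any new orthogonal direction. Let the $j$th of these queries reveal $Fw_j$, and let a $k$th query reveal all of $F$. This information determines the answers to the solves. An output in a cube with $j-1<k$ queries defines $w_j$ in the same way.

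Call the query or output that defines $w_j$ *lucky* if $|Fw_j|>2$ or

$$\operatorname{dist}\big(Fw_j,\ \operatorname{span}(y,Fw_1,\dots,Fw_{j-1})\big)<\theta\eta.$$

Given the history, $A_iw_j$ is standard normal. The span has dimension at most $j\le k<d$. Projecting onto a normal vector of the span shows that the point is lucky with probability at most $\theta+o(1)$.

Consider an output $x$ in the core of a cube with $j-1<k$ queries, where neither $x$ nor those queries are lucky. Then $G(x)\in\operatorname{span}(Fw_1,\dots,Fw_j)$. Writing $\operatorname{vol}$ for the volume of a parallelepiped, we get

$$|G(x)-y|\ge\frac{\operatorname{vol}(y,Fw_1,\dots,Fw_j)}{\operatorname{vol}(Fw_1,\dots,Fw_j)}\ge|y|(\theta\eta/2)^j\ge|y|(\theta\eta/2)^k.$$

Every cube counted by the score therefore contains $k$ solves or a lucky point. By (6) and (7),

$$(1-\beta-o(1))n\le T/k+o(1)(T+n).$$

Since $\beta$ is arbitrary, $T/n\ge k-o(1)$. ∎

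## Appendix C. Proof of Proposition 8

Put $\eta=\varepsilon/\sqrt2$ and $\zeta=(y-G(m))/\sigma$. Up to an additive constant,

$$\Lambda:=\ln\frac{\mathrm d\mu^y}{\mathrm d\widetilde\mu^y}=\frac{\eta^2}{2\sigma^2}\,U,\qquad U=u_2^2+\frac{2\sigma}{\eta}\,\zeta u_2.$$

Let $\beta$ be the stationary probability that a step makes a solve. A proposed decrease of $\Lambda$ by $x>0$ is accepted with probability $\exp(-x)$. By reversibility, increases and decreases contribute equally to the mean squared jump. Hence

$$\mathbb E\big(\Lambda(M_1)-\Lambda(M_0)\big)^2\le2\beta\sup_{x>0}x^2\exp(-x)\le2\beta.$$

The spectral theorem and the inequality $1-x^L\le L(1-x)$ on $[-1,1]$ give

$$\mathbb E\big(U(M_L)-U(M_0)\big)^2\le32(\sigma/\varepsilon)^4\beta L.$$

The right side tends to zero, since $\beta L$ is the expected number of solves.

Under $\mu^y$, the vector $(u_1,u_2,\zeta)$ is a standard Gaussian conditioned on $u_1+\eta u_2+\sigma\zeta=y$. Since $\eta\to0$ and $\sigma/\eta\to0$, the law of $U$ converges to the $\chi_1^2$ law, which has no atoms.

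For fixed $\delta>0$, the event $\{|U(m)-U(m')|\le\delta\}$ has probability tending to one under $\mathrm{Law}(M_0,M_L)$. Its limiting probability under $\mu^y\otimes\mu^y$ tends to zero as $\delta\to0$. The total variation distance therefore tends to one. ∎
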